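# Alpha-Beta HMM Against the Oracle: Sharp Guarantees for Filtering Without the Transition Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\alpha\beta$-HMM of Sui et al. tracks a hidden state with an equal-exit surrogate in place of the true transition matrix. We determine how much this replacement can cost relative to the oracle HMM filter, measuring risk by the excess log-loss over an observer who knows the state. Consider any stationary irreducible chain that stays in its current state with probability at least one half, observed through any memoryless channel, and let $R^\star$ be the oracle risk. If the chain is reversible, the tuned $\alpha\beta$-HMM has risk at most $CR^\star\log(1/\nu_{\min})$, where $\nu_{\min}$ is the smallest stationary probability and $C$ is universal. For a symmetric matrix on $M$ states the factor is $C\log M$, and no family of $M^{M/2}$ surrogate matrices improves this order. Without reversibility, the bound holds with $R^\star$ replaced by $R^\star+(R^\star)^{2/3}$, and a directional ring shows that the exponent $2/3$ is optimal. The results are non-asymptotic and require no mixing rate, separation between states, or closeness to the equal-exit family. They extend to misspecified likelihoods, and $\alpha$ can be tuned online without labels.

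## I. Introduction

The optimal filter for a hidden Markov model (HMM) needs the full transition matrix of the hidden chain. When there are many states, this matrix is seldom known. Sui, Pu, Shao, Leng and Vlaski [1] proposed to discard it. Their $\alpha\beta$-HMM assigns the same probability $\alpha$ to every transition between distinct states and raises the likelihood to a power $\beta$. In their experiments it stayed close to the oracle filter even for banded and heterogeneous transition matrices, and it lost the most on a directional ring.

It has remained unclear why so crude a model should work. The approximation bound in [1] covers one prediction step and is proportional to the Frobenius distance between the two matrices. It does not control the long-run error, and the matrices of interest can be far from equal-exit. This paper proves a multiplicative comparison with the oracle that does not involve this distance. The property that matters turns out to be reversibility.

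Three lines of earlier work are relevant. The first derives robustness to a wrong transition kernel from filter stability [2], [3], [4]. The resulting errors are additive and depend on the size of the model error and on a rate of forgetting.

The second line studies rare transitions. Khasminskii and Zeitouni [5] found the leading term of the optimal error probability and attained it without using the transition rates. Recent papers analyze window, linear and saturating filters in related limits [6], [7], [8]. These results fix the states and observation laws and let the switching probability vanish. They do not cover a fine discretization in which the state moves many times before any single move can be detected. Our bounds hold uniformly over both situations.

The third line is online learning. The $\alpha\beta$-HMM recursion coincides with the fixed-share algorithm of Herbster and Warmuth [9], [10], whose regret bounds compare it with piecewise-constant sequences. Applied to the hidden path, they charge $\log(1/\alpha)$ for every transition, which can exceed the oracle risk by an arbitrary factor. We construct a different comparison sequence from the oracle filter itself and reduce the charge per transition.

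The contributions are as follows.

- We prove an oracle inequality for the $\alpha\beta$-HMM with a universal constant (Theorem 1). In a persistent reversible environment, knowing the transition matrix is worth at most a logarithmic factor. In any persistent environment, the surrogate attains the $2/3$ power of a small oracle risk, up to the same factor.
- We show that the logarithm and the exponent $2/3$ are both optimal (Theorem 2). The logarithm is necessary even for much richer families of surrogates.
- We deduce bounds on the mean-square error and the error probability, and give a tuning rule that uses only the observations (Corollaries 1 and 2).

Several tools are borrowed. The balance between information gained and dissipated by a filter appears in [11]. The forward–backward martingale decomposition is due to Lyons and Zheng [12]; see [13] for finite chains and [14] for nonreversible processes. Lemma 1 is an instance of Zhang's inequality [15], and the telescoping step in Theorem 1 is the standard fixed-share argument. The passage from bounded variation to an exponent $2/3$ is familiar from online forecasting [16]. The main new steps are Lemmas 2, 3 and 5 and their combination.

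## II. Problem Setup and Performance Criterion

### A. Notation

Time is indexed by $i$, logarithms are natural, and $\log^+=\max\{\log,0\}$. The letter $C$ denotes a universal constant that may change between occurrences. The Hellinger distance is $\mathsf H(p,q)=\|\sqrt p-\sqrt q\|_2$. We use the standard facts that $\mathsf H^2$ is subadditive over products and that, for every event $A$,

$$
\mathsf H^2\le D_{\rm KL},\qquad |p(A)-q(A)|\le \mathsf H(p,q),\qquad p(A)\le 2q(A)+2\mathsf H^2(p,q).
\tag{1}
$$

### B. Problem Formulation and Assumptions

The true state $X_i$ takes values in a set $\Theta$ of size $M\ge2$. Given the whole path $X$, the observations $\xi_i$ are independent with densities $f_{X_i}$ relative to a common measure. These densities are arbitrary. We write $d(x,y)=\mathsf H(f_x,f_y)$.

**Assumption 1 (Persistent Environment).** The process $(X_i)_{i\in\mathbb Z}$ is a stationary irreducible Markov chain whose transition matrix $P=[p_{xy}]$ satisfies $p_{xx}\ge1/2$ for all $x$.

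Let $\nu$ be the stationary law and $\nu_{\min}=\min_x\nu_x$. The largest and average exit probabilities are $h=\max_x(1-p_{xx})$ and $\bar h=\mathbb P[X_1\ne X_0]$.

The filter uses likelihood models $L_x$, which may differ from $f_x$. From an arbitrary initial belief $\mu_0$, and with $0<\alpha\le 1/M$ and $\beta>0$, the $\alpha\beta$-HMM computes

$$
\tilde\mu_i(x)=(1-M\alpha)\mu_{i-1}(x)+\alpha,\qquad
\mu_i(x)\propto\tilde\mu_i(x)L_x^\beta(\xi_i).
\tag{2}
$$

**Assumption 2 (Admissible Step Size).** Each $L_x$ is positive wherever $f_x$ is, and for all $x,y\in\Theta$,

$$
D_\beta(x,y)\triangleq-\log\mathbb E_{\xi\sim f_x}\!\left[\big(L_y(\xi)/L_x(\xi)\big)^\beta\right]\ge0 .
$$

This is the central condition of [17]. For correct likelihoods it holds for every $\beta\le1$, by Jensen's inequality. It also holds for small $\beta$ under the identifiability and boundedness assumptions of [1]. Indeed, suppose that under $f_x$ each $\log(L_y/L_x)$, $y\neq x$, has mean at most $-\underline d<0$ and stays within $B$ of its mean. Hoeffding's lemma then gives Assumption 2 for $\beta\le2\underline d/B^2$.

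### C. Risk of the Surrogate and of the Oracle

Define

$$
U_i(x)=\left(\frac{L_x(\xi_i)}{L_{X_i}(\xi_i)}\right)^{\beta},\qquad
Z_i=\sum_x\tilde\mu_i(x)U_i(x),\qquad \ell_i=-\log Z_i .
$$

The **risk** of the filter is

$$
R_n(\alpha,\beta)=\frac1n\sum_{i=1}^n\mathbb E[\ell_i],\qquad R(\alpha,\beta)=\limsup_{n\to\infty}R_n(\alpha,\beta).
$$

When $L=f$ and $\beta=1$, we have $\mathbb E[\ell_i]=\mathbb E[D_{\rm KL}(f_{X_i}\|q_i)]$, where $q_i=\sum_x\tilde\mu_i(x)f_x$ is the filter's predictive density. This is its excess log-loss over an observer who knows the state.

Let $p^\star_\omega$ be the true conditional density of $\xi_1$ given the past $\xi_{\le0}=\omega$. The **oracle risk** is

$$
R^\star=\mathbb E\big[D_{\rm KL}(f_{X_1}\|p^\star_{\xi_{\le0}})\big]=I(X_1;\xi_1\mid\xi_{\le0})\le\log M .
$$

Conditional densities minimize log-loss. Hence every density $q$ computed from observations before time $i$, with or without knowledge of $P$, satisfies

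$$
\mathbb E[D_{\rm KL}(f_{X_i}\|q)]\ge R^\star .
\tag{3}
$$

We exclude the degenerate case $R^\star=0$. The risk also controls the belief placed on wrong states.

**Lemma 1.** Under Assumption 2, $\ \mathbb E\big[\sum_x\mu_i(x)D_\beta(X_i,x)\big]\le\mathbb E[\ell_i]$.

*Proof.* See Supplementary Material I.

## III. From the Oracle Filter to a Reference Path

An equal-exit model describes paths that are constant between occasional changes. This section shows that if the oracle risk is small, the true path is statistically close to such a path, however often it actually moves.

### A. Geometry Induced by the Oracle

We represent a state by the law of the observations that precede a visit to it. This representation moves slowly along the chain, and states with close representations emit similar observations.

**Lemma 2.** Under Assumption 1, there are a map $\psi$ from $\Theta$ to a Euclidean space and a function $r\ge0$ on $\Theta$ such that:

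(a) $\mathbb E\|\psi(X_1)-\psi(X_0)\|^2\le2R^\star$ and $\mathbb E[r(X_0)]\le R^\star$;

(b) if $\|\psi(x)-\psi(y)\|\le1/2$, then $d^2(x,y)\le4r(x)+4r(y)$.

In addition,

(c) $\mathbb E\left[\log^+\dfrac{\nu_{\min}\,d^2(X_0,X_1)}{16R^\star}\right]\le2R^\star$.

*Proof.* See Supplementary Material II.

### B. Irreversibility and Piecewise-Constant Approximation

**Definition 1 (Sector Constant).** For real functions on $\Theta$, let $\mathcal E(u,v)=\langle u,(I-P)v\rangle_{L^2(\nu)}$. The sector constant $\kappa$ is the smallest number such that $|\mathcal E(u,v)|\le\kappa\sqrt{\mathcal E(u,u)\,\mathcal E(v,v)}$ for all $u,v$.

This standard measure of irreversibility satisfies $1\le\kappa<\infty$, with $\kappa=1$ for reversible chains. Define the **effective volatility**

$$
\rho=\min\Big\{\kappa^2R^\star,\ \ R^\star+h^{1/3}(R^\star)^{2/3}\Big\}.
\tag{4}
$$

Thus $\rho\ge R^\star$, with equality for reversible chains.

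**Lemma 3.** Under Assumption 1, for every $n$ there is a path $z_1,\dots,z_n$ in $\Theta$, determined by $X$, such that

$$
\mathbb E\big[\#\{2\le i\le n: z_i\ne z_{i-1}\}\big]\le1+128n\rho,\qquad
d^2(X_i,z_i)\le16r(X_i)+32\rho .
$$

*Proof.* See Supplementary Material III.

We call $z$ the **reference path**. Both its switching rate and its mean squared distance from the truth are of order $\rho$.

## IV. Filtering Error Induced by the Equal-Exit Surrogate

### A. Cost of Following the Reference Path

The reference path is close to the truth in Hellinger distance, but its Kullback–Leibler divergence from the truth may be infinite. The next lemma shows that only rare observations cause this difficulty.

**Lemma 4.** Under Assumption 2, let $\xi\sim f_x$ and $U=(L_y(\xi)/L_x(\xi))^\beta$. Then

$$
\mathbb P[U<1/2]\le12\,d^2(x,y),\qquad \mathbb E\big[-\log U;\ U\ge1/2\big]\le7\,d^2(x,y).
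$$

*Proof.* See Supplementary Material IV.

Recursion (2) guarantees every state a predicted belief of at least $\alpha$. A state that has been hard to distinguish from the truth for $k$ steps accumulates about $k$ times as much. Let $\mathcal F_i=\sigma(X,\xi_1,\dots,\xi_i)$.

**Lemma 5.** Under Assumption 2, fix the path $X$, a state $y$, and an integer $1\le k\le i$ with $kM\alpha\le1$. If $k\,d^2(X_t,y)\le1$ for all $i-k<t<i$, then

$$
\mathbb E\big[-\log\tilde\mu_i(y)\mid\mathcal F_{i-k}\big]\le\log\frac1{\alpha k}+12 .
$$

*Proof.* See Supplementary Material V.

This accumulation comes from the additive term in (2), and hence from the nonlinearity emphasized in [1]. It is what makes the ratio to the oracle independent of the time scale of the environment.

### B. Oracle Inequality

**Theorem 1.** Under Assumptions 1 and 2, for all $n\ge1$ and $0<\alpha\le1/(2M)$,

$$
R_n(\alpha,\beta)\le2M\alpha+C\rho\,\min\left\{\log\frac1\alpha,\ \log\frac1{\nu_{\min}}+\log^+\frac{\rho}{M\alpha}\right\}+\frac{C\log(1/\alpha)}n .
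\tag{5}
$$

In particular, the choice $M\alpha=\min\{\rho,1/2\}$ gives

$$
R(\alpha,\beta)\le C\,R^\star\log\frac1{\nu_{\min}}\qquad\text{if $P$ is reversible},
\tag{6}
$$

$$
R(\alpha,\beta)\le C\Big(R^\star+h^{1/3}(R^\star)^{2/3}\Big)\log\frac1{\nu_{\min}}\qquad\text{in general}.
\tag{7}
$$

*Proof.* See Supplementary Material VI.

Bound (6) covers birth–death chains, random walks on weighted undirected graphs, and chains with heterogeneous exit rates and uniform destinations. When $P$ is doubly stochastic, the logarithm equals $\log M$. When some states are very rare, the first entry of the minimum in (5) replaces it by $\log(M/\min\{\rho,1/2\})$.

**Remark 1.** Some persistence is necessary. A chain that alternates deterministically between two exactly observed states is reversible and has $R^\star=0$, whereas (2) has risk at least $\log2$.

### C. Learning Performance

Following [1], let $p_i^e$ be the probability that $\mu_i(x)\ge\mu_i(X_i)$ for some $x\ne X_i$.

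**Corollary 1.** Let Assumptions 1 and 2 hold, let $P$ be reversible, and let $M\alpha=\min\{R^\star,1/2\}$.

(a) Suppose that $L_x=f_x=\mathcal N(m_x,\sigma^2I)$ and $\beta=1/2$. Let $\hat m_i=\sum_x\mu_i(x)m_x$, and let $\mathrm{MSE}^\star$ be the least mean-square error for estimating $m_{X_0}$ from $\xi_{\le0}$. Then

$$
\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\mathbb E\|\hat m_i-m_{X_i}\|^2\le C\Big(\mathrm{MSE}^\star+\mathbb E\|m_{X_1}-m_{X_0}\|^2\Big)\log\frac1{\nu_{\min}} .
$$

(b) Suppose that $\underline D=\min_{x\ne y}D_\beta(x,y)>0$ and $\overline D=\max_{x,y}D_{\rm KL}(f_x\|f_y)<\infty$. Let $p^\star$ be the least error probability for estimating $X_0$ from $\xi_{\le0}$. Then

$$
\limsup_{n\to\infty}\frac1n\sum_{i=1}^np_i^e\le C\,\frac{\overline D}{\underline D}\,(p^\star+\bar h)\log\frac1{\nu_{\min}} .
$$

*Proof.* See Supplementary Material VII.

In both parts, the term added to the oracle error is the motion of the state in a single step. The constant in (a) does not depend on the dimension, the means or the noise level.

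**Remark 2.** The factor $\overline D/\underline D$ in (b) cannot be omitted. There are symmetric four-state models in which $p^\star+\bar h$ is arbitrarily small, while the error probability of (2) is at least nearly $1/2$ for all $\alpha$ and $\beta$. See Supplementary Material IX.

## V. Lower Bounds Under Different Transition Structures

The local and directional structures tested in [1] supply the extremal examples.

**Theorem 2.** For all sufficiently large $M$, the following statements hold with $L=f$.

(a) *Local ring.* Let $\mathcal Q$ be any family of at most $M^{M/2}$ transition matrices on $\Theta$. There is a model satisfying Assumption 1, with $P$ symmetric and $R^\star=\frac32\log2$, in which the HMM filter based on any $Q\in\mathcal Q$ has risk at least $\frac1{16}\log M$. In this model $R(\alpha,\beta)\ge\frac12\log M$ for all $\alpha$ and $\beta$.

(b) *Directional ring.* There is a model satisfying Assumption 1, with $P$ doubly stochastic and Gaussian observations, in which $R^\star\le3M^{-3/2}$ and, for all $\alpha$ and all $\beta\le1$,

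$$
R(\alpha,\beta)\ge\frac{\beta}{16M}\ge\frac{\beta}{34}(R^\star)^{2/3}.
$$

*Proof.* See Supplementary Material VIII.

By (6) and part (a), the worst-case value of $\inf_\alpha R(\alpha,1)/R^\star$ over persistent symmetric chains and all channels is of exact order $\log M$. A surrogate matrix described by $\frac M2\log_2M$ bits, chosen with full knowledge of $P$, has no better worst-case order.

Part (b) shows that the exponent $2/3$ in (7) cannot be increased, even at the price of any fixed power of the logarithm. It also shows that without reversibility the ratio can be as large as $\sqrt M/48$.

## VI. Parameter Selection Without Labels

Theorem 1 suggests matching $M\alpha$ to the effective volatility $\rho$. For a reversible chain, this is the rate at which the observations supply new information about the state. The Frobenius rule $\alpha=\bar h/(M-1)$ of [1] counts all transitions, including undetectable ones. Its risk can exceed $R^\star$ by an arbitrary factor already for symmetric four-state chains (Supplementary Material IX).

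The value of $\rho$ need not be known. For a horizon $n\ge2$, run (2) in parallel with $M\alpha_k=2^{-k}$ for $k=1,\dots,\lceil\log_2n\rceil$. At time $i$, average the predicted beliefs $\tilde\mu_i^{(k)}$ with weights proportional to

$$
\prod_{t<i}\ \sum_x\tilde\mu_t^{(k)}(x)L_x^\beta(\xi_t).
$$

This is the usual Bayesian mixture over switching rates [10].

**Corollary 2.** Under Assumptions 1 and 2, the averaged prediction has risk

$$
R_n\le C\rho\log\frac1{\nu_{\min}}+\frac{C\log(Mn)}n .
$$

*Proof.* See Supplementary Material VII.

The procedure costs $O(M\log n)$ operations per step and uses no information about $P$. Its transient is logarithmic in $M$, so the guarantee can take effect before the chain has visited most of its states.

## VII. Conclusion and Future Work

We have determined the worst-case cost of the equal-exit surrogate. In persistent reversible environments it is a logarithmic factor. In general persistent environments a small oracle risk may also be raised to the power $2/3$. Both effects occur, and the two cases agree qualitatively with the experiments in [1].

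Several questions remain. We have not optimized the universal constant, and the value produced by the proof is large. The optimal dependence on irreversibility is open: (4) contains $\kappa^2$, while the directional ring has $\kappa=1/\sin(\pi/M)$ and forces only $\sqrt\kappa$, up to a logarithm. It would also be useful to know whether the linearized recursion of [1] admits any comparable inequality.

## Supplementary Material

### I. Proof of Lemma 1

Let $A(x)=\mathbb E[U_i(x)\mid\mathcal F_{i-1}]=e^{-D_\beta(X_i,x)}$. States with $A(x)=0$ have $\mu_i(x)=0$ almost surely and are omitted from the sums. Since $\mu_i=\tilde\mu_iU_i/Z_i$, Jensen's inequality gives

$$
\sum_x\mu_i(x)\log\frac1{A(x)}\le\log\sum_x\frac{\mu_i(x)}{A(x)}=\ell_i+\log\sum_x\frac{\tilde\mu_i(x)U_i(x)}{A(x)} .
$$

The last sum has mean at most one, so its logarithm has nonpositive mean. ∎

### II. Proof of Lemma 2

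Let $W_x$ be the law of $\xi_{\le0}$ given $X_0=x$, and let $V_x$ be its law given $X_1=x$. The chain rule gives

$$
I(X_1;\xi_{\le1})=I(X_1;\xi_{\le0})+R^\star .
$$

Since $X_1$ and $\xi_{\le0}$ are independent given $X_0$, it also gives

$$
I(X_0;\xi_{\le0})=I(X_0,X_1;\xi_{\le0})=I(X_1;\xi_{\le0})+I(X_0;\xi_{\le0}\mid X_1).
$$

All terms are finite, and the two left sides agree by stationarity. Therefore

$$
R^\star=I(X_0;\xi_{\le0}\mid X_1)=\sum_{x,y}\nu_xp_{xy}D_{\rm KL}(W_x\|V_y).
\tag{8}
$$

Let $\psi(x)$ be the square root of the density of $V_x$ with respect to the law of $\xi_{\le0}$. These $M$ functions span a Euclidean space in which $\|\psi(x)-\psi(y)\|=\mathsf H(V_x,V_y)$. Define

$$
r(x)=\int\mathsf H^2(f_x,p^\star_\omega)\,V_x(d\omega).
$$

*(a)* By (1), $\mathbb E[r(X_1)]\le R^\star$. By the triangle inequality through $W_x$,

$$
\sum_{x\ne y}\nu_xp_{xy}\mathsf H^2(V_x,V_y)\le2\sum_x\nu_x(1-p_{xx})\mathsf H^2(W_x,V_x)+2\sum_{x\ne y}\nu_xp_{xy}\mathsf H^2(W_x,V_y).
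$$

Since $1-p_{xx}\le p_{xx}$, relations (1) and (8) bound the right side by $2R^\star$.

*(b)* If $\mathsf H(V_x,V_y)\le1/2$, the measure $\min\{V_x,V_y\}$ has mass at least $1/2$, by (1). Integrating

$$
d^2(x,y)\le2\mathsf H^2(f_x,p^\star_\omega)+2\mathsf H^2(f_y,p^\star_\omega)
$$

against this measure gives the claim.

*(c)* Put $\bar r=R^\star/\nu_{\min}$, so that $r\le\bar r$. Suppose that $d=d(x,y)$ satisfies $d^2>16\bar r$, and let $A=\{\omega:\mathsf H(f_x,p^\star_\omega)\le d/2\}$. On $A$ we have $\mathsf H(f_y,p^\star_\omega)\ge d/2$. Markov's inequality yields

$$
V_y(A)\le4\bar r/d^2,\qquad V_x(A^c)\le4\bar r/d^2\le1/4 .
$$

The law $V_x$ is a mixture of the laws $W_{x'}$ in which $W_x$ has weight $p_{xx}\ge1/2$. Hence $W_x(A)\ge1/2$. By data processing,

$$
D_{\rm KL}(W_x\|V_y)\ge W_x(A)\log\frac1{V_y(A)}-\log2\ge\frac12\log\frac{d^2}{16\bar r}.
$$

Substituting into (8) proves (c). ∎

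### III. Proof of Lemma 3

We give one construction for each entry of the minimum in (4).

**Case 1: $\rho=\kappa^2R^\star$.** Let $P^\dagger$ be the adjoint of $P$ in $L^2(\nu)$, which is the transition matrix of the reversed chain. The matrix $2P-I$ is stochastic and preserves $\nu$, so $\|(2P-I)u\|_\nu\le\|u\|_\nu$. Expanding the square gives $\|Pu\|_\nu^2\le\langle u,Pu\rangle_\nu$. The same argument applies to $P^\dagger$. Thus, for all $u$ and $v$,

$$
\mathcal E(u,u)\le\|u\|_\nu^2-\|Pu\|_\nu^2,\qquad \mathcal E(v,v)\le\|v\|_\nu^2-\|P^\dagger v\|_\nu^2 .
\tag{9}
$$

Recall that $\mathcal E(u,u)=\frac12\mathbb E[(u(X_1)-u(X_0))^2]$. By (9) and irreducibility, the kernel of the self-adjoint operator $I-P^\dagger P$ consists of the constants.

Let $\phi$ be a coordinate of $\psi$. Since $(I-P^\dagger)\phi$ has mean zero, we can solve $(I-P^\dagger P)u=(I-P^\dagger)\phi$. With $v=\phi-Pu$,

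$$
Pu+v=\phi=u+P^\dagger v,\qquad (I-PP^\dagger)v=(I-P)\phi .
$$

Set $F_i=u(X_{i+1})-Pu(X_i)$ and $B_i=v(X_i)-P^\dagger v(X_{i+1})$. The $F_i$ are martingale differences in forward time, the $B_i$ are martingale differences in reversed time, and

$$
\phi(X_{i+1})-\phi(X_i)=F_i-B_i .
\tag{10}
$$

By Definition 1 and (9),

$$
\mathbb E[F_i^2]=\|u\|_\nu^2-\|Pu\|_\nu^2=\mathcal E(\phi,u)\le\kappa\sqrt{\mathcal E(\phi,\phi)\,\mathbb E[F_i^2]} .
$$

Hence $\mathbb E[F_i^2]\le\kappa^2\mathcal E(\phi,\phi)$. In the same way, $\mathbb E[B_i^2]=\mathcal E(v,\phi)\le\kappa^2\mathcal E(\phi,\phi)$. Collecting coordinates and using Lemma 2(a), we obtain (10) for $\psi$, with vector increments satisfying $\mathbb E\|F_i\|^2\le\rho$ and $\mathbb E\|B_i\|^2\le\rho$.

Scan $k=1,\dots,n$. Start a new interval whenever the martingale $\sum_{i<k}F_i$ is farther than $1/8$ from its value at the start of the current interval. The increments between these stopping times, capped at $n$, are orthogonal and have total second moment at most $n\rho$. Each cut contributes a squared increment above $1/64$, so the expected number of cuts is at most $64n\rho$.

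Do the same from right to left with $\sum_{i=k}^{n-1}B_i$, and take the common refinement of the two partitions. It has at most $128n\rho$ cuts on average. On each of its intervals, each martingale has diameter at most $1/4$, so the points $\psi(X_i)$ have diameter at most $1/2$.

On each interval, let $z_i$ be a state with the smallest $r$ among those visited in that interval. Lemma 2(b) gives $d^2(X_i,z_i)\le8r(X_i)$.

**Case 2: $\rho=R^\star+\varepsilon$, where $\varepsilon=h^{1/3}(R^\star)^{2/3}$.** If $\varepsilon>1$, take $z=X$. Otherwise let $\tau=\lceil1/\varepsilon\rceil\le2/\varepsilon$ and $e_i=\|\psi(X_{i+1})-\psi(X_i)\|$.

Divide $\{1,\dots,n\}$ into consecutive *cells*. A cell is closed at the first index $i<n$ at which the sum of its values of $e$, including $e_i$, reaches $1/8$. The last cell ends at $n$. The steps inside any cell then have total length below $1/8$.

Let $y_k$ minimize $r$ among the states visited in cell $k$, and put $a_k=\sqrt{r(y_k)}$. Lemma 2(b) gives $d^2(X_i,y_k)\le8r(X_i)$ for $i$ in cell $k$. If the step joining cells $k$ and $k+1$ has length at most $1/4$, the same lemma gives

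$$
d(y_k,y_{k+1})\le2(a_k+a_{k+1}).
\tag{11}
$$

Every cell except the last satisfies $a_k\le8\sum_{i\in\text{cell }k}e_i\sqrt{r(X_i)}$. Since $e_i=0$ unless the chain moves,

$$
\mathbb E\big[e_i\sqrt{r(X_i)}\big]\le\sqrt{\mathbb E[e_i^2]\ \mathbb E[r(X_i);X_{i+1}\ne X_i]}\le R^\star\sqrt{2h}.
$$

The sum $S$ of $a_k$ over all cells except the last therefore has $\mathbb E[S]\le12nR^\star\sqrt h=12n\varepsilon^{3/2}$.

Now cut $\{1,\dots,n\}$ in the following places:

1. after every $\tau$ indices;
2. at every step with $e_i>1/4$;
3. before the last cell;
4. on both sides of each cell $k$, other than the last, for which $\lfloor\sqrt\tau\sum_{l\le k}a_l\rfloor>\lfloor\sqrt\tau\sum_{l<k}a_l\rfloor$.

The expected number of cuts is at most

$$
n\varepsilon+32nR^\star+1+2\sqrt\tau\,\mathbb E[S]\le1+32nR^\star+35n\varepsilon\le 1+128n\rho .
$$

On each resulting interval, let $z_i$ be the representative $y_k$ of the first cell it meets. If the interval meets several cells, rules 3 and 4 ensure that their values $a_k$ sum to at most $\tau^{-1/2}$. By rule 2 and (11), their representatives are within distance $4\tau^{-1/2}$ of each other. In all cases,

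$$
d^2(X_i,z_i)\le16r(X_i)+32/\tau\le16r(X_i)+32\rho .\qquad∎
$$

### IV. Proof of Lemma 4

Write $d=d(x,y)$ and $v=\sqrt{f_y(\xi)/f_x(\xi)}$. Then $\mathbb E[v]=1-d^2/2$ and $\mathbb E[(v-1)^2]\le d^2$. If $U=0$, then $v=0$, and we read $0/0$ as $0$. Assumption 2, applied to $(x,y)$ and to $(y,x)$, gives $\mathbb E[U]\le1$ and $\mathbb E[v^2/U]\le1$.

For $W=\sqrt U-v/\sqrt U$, it follows that

$$
0\le\mathbb E[W^2]\le\mathbb E[U]-1+d^2 .
$$

Thus $\mathbb E[W^2]\le d^2$ and $\mathbb E[1-U]\le d^2$. The identity $U-1=\sqrt U\,W+(v-1)$ and Minkowski's inequality now give

$$
\mathbb E[(U-1)^2;U<1/2]\le(2^{-1/2}+1)^2d^2\le3d^2,
$$

$$
\mathbb E[(U-1)^2/U;U\ge1/2]\le(1+\sqrt2)^2d^2\le6d^2 .
$$

The first bound yields $\mathbb P[U<1/2]\le12d^2$. For the second claim, use

$$
-\log U\le\frac1U-1=(1-U)+\frac{(1-U)^2}U
$$

together with $\mathbb E[1-U;U\ge1/2]\le\mathbb E[1-U]\le d^2$. ∎

### V. Proof of Lemma 5

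All probabilities are conditional on $\mathcal F_{i-k}$. For $0\le j<k$, let $\Pi_j=\prod_{t=i-j}^{i-1}U_t(y)/Z_t$, with $\Pi_0=1$. Since $kM\alpha\le1$, we have $(1-M\alpha)^j\ge1/e$. Unrolling (2) gives

$$
\tilde\mu_i(y)\ge\alpha\sum_{j=0}^{k-1}(1-M\alpha)^j\,\Pi_j\ge\frac\alpha e\sum_{j=0}^{k-1}\Pi_j .
\tag{12}
$$

Fix $K\ge1$ and $j<k$, and take products over $i-j\le t<i$. Assumption 2 gives $\mathbb E[Z_t\mid\mathcal F_{t-1}]\le1$, so $\mathbb P[\prod Z_t>K]\le1/K$.

Next consider the event $\prod L_{X_t}^\beta(\xi_t)>K\prod L_y^\beta(\xi_t)$. If these $j$ observations were drawn independently from $f_y$, Assumption 2 would bound its probability by $1/K$. The squared Hellinger distance between that product law and the true one is at most $j/k$. By (1), the true probability is at most $2/K+2j/k$. Therefore

$$
\mathbb P[\Pi_j<K^{-2}]\le\frac3K+\frac{2j}k\le\frac5K\qquad\text{for }0\le j<\lceil k/K\rceil .
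$$

By Markov's inequality, with probability at least $1-10/K$, at least half of these $\lceil k/K\rceil$ indices satisfy $\Pi_j\ge K^{-2}$. On that event, (12) gives $\tilde\mu_i(y)\ge\alpha k/(2eK^3)$. Integrating this tail bound,

$$
\mathbb E[-\log\tilde\mu_i(y)]\le\log\frac{2e}{\alpha k}+3(1+\log10)\le\log\frac1{\alpha k}+12 .\qquad∎
$$

### VI. Proof of Theorem 1

Let $z$ be the reference path and let $s(x)=16r(x)+32\rho$. Define

$$
\gamma=M\alpha,\qquad\delta=\frac{48\rho}{\nu_{\min}},\qquad\Delta=M^2\delta,
$$

$$
w=\max\left\{1,\left\lfloor\min\left\{\frac1\gamma,\frac1{24\Delta}\right\}\right\rfloor\right\},\qquad\Lambda=\log\frac1{\alpha w}+12 .
$$

Then $\mathbb E[s(X_i)]\le48\rho$, $s\le\delta$, $w\gamma\le1$ and $\Lambda\ge12$. Moreover, either $w=1$ or $w\Delta\le1/24$. We write $\varphi_i(y)=-\log\tilde\mu_i(y)$, which is nonnegative and $\mathcal F_{i-1}$-measurable.

**Step 1: Jumps.** Call time $i$ a *jump* if $i=1$ or if $d_i\triangleq d(X_{i-1},X_i)$ satisfies $d_i^2>\delta$. Since $\delta\ge3\cdot16R^\star/\nu_{\min}$ and $\log 3>1$, Lemma 2(c) gives, for $i\ge2$,

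$$
\mathbb P[i\text{ is a jump}]\le2R^\star,\qquad\mathbb E[\log^+(d_i^2/\delta)]\le2R^\star .
\tag{13}
$$

The expected number of jumps up to time $n$ is thus $N_J\le1+2n\rho$.

Suppose that $(t,i]$ contains no jump. After erasing loops, the path from $X_t$ to $X_i$ has at most $M-1$ steps, each of length at most $\sqrt\delta$. Since also $d^2(X_i,z_i)\le\delta$,

$$
d^2(X_t,X_i)\le\Delta,\qquad d^2(X_t,z_i)\le\Delta .
\tag{14}
$$

**Step 2: The comparison sequence.** We define states $c_i$ and *alarms* recursively. Time $1$ is an alarm and $c_1=X_1$. For $i\ge2$, let $t<i$ be the latest alarm and set

$$
b_i=\begin{cases}X_t,&i-t<w,\\ z_i,&i-t\ge w.\end{cases}
$$

Time $i$ is an alarm if it is a jump or if $U_i(b_i)<1/2$. Put $c_i=X_i$ at an alarm and $c_i=b_i$ otherwise. The sequence thus moves to the true state at each alarm and returns to the reference path after $w$ steps without another alarm. Note that $b_i$ is $\mathcal F_{i-1}$-measurable and $U_i(c_i)\ge1/2$.

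By (2),

$$
\ell_i=-\log U_i(c_i)+\varphi_i(c_i)+\log\mu_i(c_i).
$$

If $c_i=c_{i-1}$, then $\varphi_i(c_i)\le2\gamma-\log\mu_{i-1}(c_{i-1})$, because $-\log(1-\gamma)\le2\gamma$. Let $\mathcal S$ consist of the alarms and the other times at which $c$ changes. Summing, and discarding the uncancelled terms $\log\mu_i(c_i)\le0$, we get

$$
\sum_{i=1}^n\ell_i\le2\gamma n-\sum_{i=1}^n\log U_i(c_i)+\sum_{i\in\mathcal S}\varphi_i(c_i).
\tag{15}
$$

**Step 3: The number of alarms.** Let $N_A\le n$ be the expected number of alarms. Let $G_i$ be the event that $(i-w,i]$ contains no jump. It is determined by $X$ and forces $i>w$. For $1\le k\le w$, let $E_{i,k}$ be the event that $i-k\ge1$ is an alarm and $(i-k,i]$ contains no jump. It belongs to $\mathcal F_{i-k}$, and $\sum_i\mathbb P[E_{i,k}]\le N_A$.

If $i$ is not a jump, Lemma 3 and (14) give

$$
d^2(X_i,b_i)\le T_i\triangleq s(X_i)\mathbf 1_{G_i}+\Delta\sum_{k=1}^{w-1}\mathbf 1_{E_{i,k}} .
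$$

Since $U_i(c_i)=1$ at alarms, Lemma 4 yields

$$
\mathbb P[i\text{ is an alarm but not a jump}\mid\mathcal F_{i-1}]\le12T_i,\qquad
\mathbb E[-\log U_i(c_i)\mid\mathcal F_{i-1}]\le7T_i .
\tag{16}
$$

We have $\sum_i\mathbb E[T_i]\le48n\rho+N_A/24$, and hence $N_A\le N_J+576n\rho+N_A/2$. It follows that

$$
N_A\le C(1+n\rho),\qquad\sum_i\mathbb E[-\log U_i(c_i)]\le C(1+n\rho).
\tag{17}
$$

**Step 4: Times in $\mathcal S$ that are not jumps.** Let $y$ be $X_i$ or $z_i$. Lemma 5 applies on $G_i$ with window $w$, and on $E_{i,k}$ with window $k$. Indeed, its distance condition is empty when $w=1$, and otherwise follows from (14) and $w\Delta\le1/24$. Thus

$$
\mathbb E[\varphi_i(y)\mid X]\le\Lambda\ \text{ on }G_i,\qquad
\mathbb E[\varphi_i(y);E_{i,k}]\le\Big(\Lambda+\log\frac wk\Big)\mathbb P[E_{i,k}] .
\tag{18}
$$

We also use $\sum_{k=1}^w\log(w/k)\le w$. By (16) and (18), the alarms that are not jumps contribute to the last sum in (15), in expectation, at most

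$$
12\sum_i\mathbb E[T_i\,\varphi_i(X_i)]\le12\Big(48n\rho\Lambda+\frac{N_A(\Lambda+1)}{24}\Big).
$$

If $i\in\mathcal S$ is not an alarm, then $c_i=z_i$. In that case either $E_{i,w}$ holds, or $G_i$ holds and $z_i\ne z_{i-1}$. Since $z$ is determined by $X$, (18) and Lemma 3 bound the expected contribution of these times by $\Lambda(N_A+1+128n\rho)$. By (17), both contributions are at most $C\Lambda(1+n\rho)$.

**Step 5: The jumps.** Time $1$ contributes at most $\log(1/\alpha)$. If $w=1$, every jump contributes at most $\log(1/\alpha)\le\Lambda$, for an expected total of at most $\Lambda N_J$. Assume therefore that $w\ge2$.

For $i\ge2$, let $g_i\ge1$ be the time elapsed since the latest jump strictly before $i$. At a jump $i$, take

$$
k=\max\big\{1,\lfloor\min\{w,\ g_i,\ 1/(4d_i^2)\}\rfloor\big\}.
$$

If $k\ge2$ and $i-k<t<i$, then (14), applied to $(t,i-1]$, gives

$$
k\,d^2(X_t,X_i)\le k(2\Delta+2d_i^2)\le\tfrac1{12}+\tfrac12 .
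$$

So Lemma 5 applies with $y=X_i$. Using $\max\{1,\lfloor u\rfloor\}\ge u/2$ and $4w\le1/\delta$, we obtain

$$
\mathbb E[\varphi_i(X_i)\mid X]\le\Lambda+\log2+\log^+\frac{d_i^2}\delta+\log^+\frac w{g_i}.
\tag{19}
$$

Sum (19) over the jumps and take expectations. The first two terms give at most $(\Lambda+\log2)N_J$. The third gives at most $2nR^\star$, by (13).

For the fourth term, note that $g_i$ is determined by $X_1,\dots,X_{i-1}$. By the Markov property and (13), the probability of a jump at $i$ given these states is at most $2R^\star/\nu_{\min}\le\delta\le1/w$. The fourth term therefore gives at most

$$
\frac1w\,\mathbb E\left[\sum_{i=2}^n\log^+\frac w{g_i}\right]\le N_J ,
$$

because the times following each jump add at most $\sum_{g=1}^w\log(w/g)\le w$ to the sum.

**Step 6: Conclusion.** Substituting Steps 3–5 into (15),

$$
nR_n(\alpha,\beta)\le2\gamma n+\log(1/\alpha)+C\Lambda(1+n\rho).
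\tag{20}
$$

Since $w\ge1$ and $\alpha\le1/4$, we have $\Lambda\le C\log(1/\alpha)$. Since $2\le M\le1/\nu_{\min}$, we also have

$$
\frac1{\alpha w}\le2M\max\Big\{1,\frac{24\Delta}\gamma\Big\}\le2304\,\nu_{\min}^{-4}\max\Big\{1,\frac\rho\gamma\Big\},
$$

so that $\Lambda\le C\log(1/\nu_{\min})+\log^+(\rho/\gamma)$. Inserting these two bounds into (20) proves (5).

Now let $\gamma=\min\{\rho,1/2\}$. If $\rho\le1/2$, use the second entry of the minimum in (5). Otherwise use the first, which equals $\log(2M)\le2\log(1/\nu_{\min})$. In both cases $R(\alpha,\beta)\le C\rho\log(1/\nu_{\min})$, and (6) and (7) follow from (4). ∎

### VII. Proofs of Corollaries 1 and 2

*Corollary 1(a).* Here $D_{1/2}(x,y)=\|m_x-m_y\|^2/(8\sigma^2)$. Convexity and Lemma 1 give $\mathbb E\|\hat m_i-m_{X_i}\|^2\le8\sigma^2\,\mathbb E[\ell_i]$.

Let $m^\star=\mathbb E[m_{X_0}\mid\xi_{\le0}]$. Applying (3) with $q=\mathcal N(m^\star,\sigma^2I)$,

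$$
R^\star\le\frac{\mathbb E\|m_{X_1}-m^\star\|^2}{2\sigma^2}\le\frac{\mathrm{MSE}^\star+\mathbb E\|m_{X_1}-m_{X_0}\|^2}{\sigma^2}.
$$

The claim follows from (6).

*Corollary 1(b).* An error forces $\mu_i(X_i)\le1/2$, so Lemma 1 gives $p_i^e\le2\mathbb E[\ell_i]/\underline D$. Let $\hat X$ be the optimal estimate of $X_0$ from $\xi_{\le0}$. Applying (3) with $q=f_{\hat X}$ gives

$$
R^\star\le\overline D\;\mathbb P[\hat X\ne X_1]\le\overline D\,(p^\star+\bar h).
$$

The claim again follows from (6).

*Corollary 2.* Let $K=\lceil\log_2n\rceil$, and let $\ell^{(k)}_i$ be the loss of filter $k$. Its weight at time $i$ is proportional to $\exp(-\sum_{t<i}\ell_t^{(k)})$, since the factors $L_{X_t}^\beta(\xi_t)$ do not depend on $k$. The losses of the averaged prediction therefore telescope:

$$
\sum_{i=1}^n\ell_i=-\log\left(\frac1K\sum_{k=1}^Ke^{-\sum_{i=1}^n\ell_i^{(k)}}\right)\le\min_k\sum_{i=1}^n\ell_i^{(k)}+\log K .
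$$

Some $2^{-k}$ is within a factor two of $\min\{\max\{\rho,1/n\},1/2\}$. Apply (5) to that filter, treating $\rho\le1/2$ and $\rho>1/2$ as in Step 6 above. ∎

### VIII. Proof of Theorem 2

*(a)* For a transition matrix $Q$, the products $\prod_{k<M}Q(x_k,x_{k+1})$, summed over all orderings $x_1,\dots,x_M$ of $\Theta$, total at most $M$. Hence at most $M^{1+M/4}$ orderings have a product of at least $M^{-M/4}$. For large $M$ we have $M^{1+3M/4}<M!$. Some ordering therefore has a product below $M^{-M/4}$ for every $Q\in\mathcal Q$.

Arrange the states on a ring in this order. Let the chain stay with probability $1/2$ and move to each neighbor with probability $1/4$, and let $\xi_i=X_i$. Then $R^\star$ is the entropy of one step, which is $\frac32\log2$.

The filter based on $Q$ predicts $Q(X_{i-1},\cdot)$. Its risk is

$$
\mathbb E[-\log Q(X_0,X_1)]\ge\frac1{4M}\sum_{k<M}\log\frac1{Q(x_k,x_{k+1})}\ge\frac{\log M}{16}.
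$$

Recursion (2) loses $\log(1/\alpha)\ge\log M$ whenever the state moves, and its loss is nonnegative otherwise. Hence $R(\alpha,\beta)\ge\frac12\log M$.

*(b)* Let $\Theta=\mathbb Z/M\mathbb Z$ and $p_{xx}=p_{x,x+1}=1/2$. Identify $\mathbb R^2$ with $\mathbb C$, write $\chi(x)=\exp(2\pi\sqrt{-1}\,x/M)$, and take

$$
f_x=\mathcal N(m_x,I_2),\qquad m_x=a\chi(x),\qquad a^2=\frac1{4M}.
$$

Put $\lambda_0=(1+\chi(1))/2$. This number has modulus $\cos(\pi/M)$ and argument $\pi/M$.

*Oracle risk.* The differences $m_{X_{i+1}}-\lambda_0m_{X_i}$ are martingale differences with second moment $a^2\sin^2(\pi/M)$. Consider the stationary linear predictor

$$
\hat m_{i+1}=\lambda_0\big(\hat m_i+g(\xi_i-\hat m_i)\big),\qquad g=a/M .
$$

Its mean-square error $V$ satisfies $V\le(1-g)^2V+2g^2+a^2\pi^2/M^2$. Since $1-(1-g)^2\ge g$, we get $V\le(2+\pi^2)a/M$. By (3) with $q=\mathcal N(\hat m_i,I_2)$,

$$
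R^\star\le V/2\le6a/M=3M^{-3/2}.
$$

*Surrogate risk.* Let $Y$ be an independent equal-exit chain with parameter $\alpha$ and $Y_0\sim\mu_0$. Unrolling (2) gives $\prod_iZ_i=\mathbb E_Y[\prod_iU_i(Y_i)]$. All means have the same norm, so $\log U_i(y)=\beta\langle m_y-m_{X_i},\xi_i\rangle$. Let $\zeta_i=\chi(X_i-Y_i)$. Jensen's inequality and integration over the Gaussian noise give

$$
\begin{aligned}
nR_n&\ge n\beta a^2-\log\mathbb E\exp\Big(\beta\sum_{i=1}^n\langle m_{Y_i},\xi_i\rangle\Big)\\
&=n\beta a^2-\frac{n\beta^2a^2}2-\log\mathbb E\exp\Big(\beta a^2\sum_{i=1}^n\operatorname{Re}\zeta_i\Big)\\
&\ge\beta\left(\frac{na^2}2-\log\mathbb E\exp\Big(a^2\sum_{i=1}^n\operatorname{Re}\zeta_i\Big)\right),
\end{aligned}
\tag{21}
$$

where the last line uses $\beta\le1$.

Given the past of $(X,Y)$, the mean of $\zeta_{i+1}$ is $\lambda\zeta_i$, with $\lambda=(1-M\alpha)\lambda_0$. For every $\alpha$, the number $\lambda$ lies on the ray of argument $\pi/M$. Hence $|1-\lambda|\ge\sin(\pi/M)\ge2/M$.

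The martingale differences $\eta_i=(\zeta_{i+1}-\lambda\zeta_i)/(1-\lambda)$ therefore satisfy

$$
|\eta_i|\le M,\qquad
\mathbb E\big[|\eta_i|^2\mid\text{past}\big]=\frac{1-|\lambda|^2}{|1-\lambda|^2}\le\frac2{|1-\lambda|}\le M,
$$

$$
\Big|\sum_{i=1}^n\eta_i-\sum_{i=1}^n\zeta_i\Big|=\frac{|\zeta_{n+1}-\zeta_1|}{|1-\lambda|}\le M .
$$

Using $e^u\le1+u+u^2$ for $|u|\le1$, and $a^2M=1/4$,

$$
\log\mathbb E\exp\Big(a^2\sum_{i=1}^n\operatorname{Re}\zeta_i\Big)\le a^2M+na^4M=\frac14+\frac{na^2}4 .
$$

Substituting into (21) gives $R(\alpha,\beta)\ge\beta a^2/4=\beta/(16M)$. The last inequality of the theorem follows from $16\cdot3^{2/3}<34$. ∎

### IX. A Four-State Example

Let the state consist of two independent bits that flip with probabilities $a$ and $\varepsilon$, both in $(0,1/4]$. The first bit is observed exactly. The second is observed with error probability $1/2-b$, where $0<b<1/2$. Take $L=f$. The transition matrix is symmetric and satisfies Assumption 1.

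*Remark 2.* When the first bit flips, the two states compatible with its new value both have predicted belief $\alpha$. The filter's decision on the second bit then depends only on the noisy bits received since that flip. Their expected number is at most $1/a$.

Given $X$, each noisy bit can be coupled with a fair bit with failure probability $b$. On fair bits, symmetry shows that the filter strictly prefers the truth with probability at most $1/2$. Hence $\liminf_ip_i^e\ge1/2-b/a$ for all $\alpha$ and $\beta$.

For fixed $a$ and $b$, a majority vote over a long window shows that $p^\star\to0$ as $\varepsilon\to0$, while $\bar h\to a$. Taking $b=a^2$ with $a$ small proves the remark.

*The Frobenius rule.* Take $\varepsilon=1/4$ and $\beta=1$. The rule gives $\alpha=\bar h/3\ge1/12$. The filter then predicts an unchanged first bit with probability $1-2\alpha\le5/6$. By data processing, $R(\alpha,1)\ge(1-a)\log(6/5)$.

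Now apply (3) to the predictor that uses the true transition law for the first bit and a fair coin for the noisy bit. It shows that $R^\star\to0$ as $a,b\to0$, so the ratio $R(\alpha,1)/R^\star$ is unbounded. ∎
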